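# Sharp Redundancy Bounds for Integer Prefix Codes under the Maximum and Average Length Pay-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $D$-ary prefix codes whose pay-off is $\alpha$ times the maximum codeword length plus $1-\alpha$ times the average codeword length. Charalambous, Charalambous and Rezaei found the optimal real-valued lengths and showed that integer lengths cost less than one extra code symbol. Here the best possible constant, over all finite sources, is investigated. For binary codes it is $1+\alpha-h(\alpha)$ when $\alpha\le 1/2$ and $\alpha$ when $\alpha\ge1/2$, where $h$ is the binary entropy. For every $D$ it is found exactly when $\alpha\le\max\{1/2,\,1-6/D\}$ or $\alpha\ge1-1/D$, and to within $1/(D\ln D)$ otherwise. For all sufficiently large $D$ it is found exactly for every $\alpha$. The constant has a sawtooth shape, with a strict local maximum at $\alpha=k/(k+1)$ for each integer $k\ge1$ with $k+1<D/6$.

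## I. Introduction

The redundancy of a Huffman code is below one, and an extensive literature sharpens this bound when a parameter of the source is known. Examples are the largest probability [2], [3] and the probability of an arbitrary symbol [4], [5]. Bounds of the same kind for exponential pay-offs and for maximum pointwise redundancy are given in [6].

A convex combination of maximum and average length was introduced in [1]. There the real-valued problem is solved by merging the smallest probabilities, and rounding up is shown to lose less than one. The objective of this paper is to find how far that bound can be improved by any integer code, with nothing assumed about the source.

### A. Problem Formulation and Discussion of Results

Let $\mathbf p$ be a positive probability vector on a finite alphabet $\mathcal X$, and let $D\ge2$. Entropies and $\log$ are taken to base $D$. Write
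$$\epsilon=1-\alpha,\qquad c=\frac D{D-1}.$$
Let $h(a)$ be the entropy of $(a,1-a)$, and $d(a\|b)$ its relative entropy with respect to $(b,1-b)$. For a length vector satisfying the Kraft inequality, the pay-off is
$$\mathbb L_\alpha(\mathbf l,\mathbf p)=\alpha\|\mathbf l\|_\infty+\epsilon\sum_xp(x)l(x),\qquad \alpha\in[0,1].$$
The merged weights of [1] are $w_\alpha(x)=\max\{\epsilon p(x),w^*\}$, with $w^*$ chosen so that they sum to one. Since
$$\mathbb L_\alpha(\mathbf l,\mathbf p)=\sum_xw_\alpha(x)l(x)+\sum_x\big(w_\alpha(x)-\epsilon p(x)\big)\big(\|\mathbf l\|_\infty-l(x)\big),\tag{1}$$
the real-valued minimum is the entropy $\mathbb H(\mathbf w_\alpha)$, attained at $l=-\log w_\alpha$.

**Problem 1.** Let $R_\alpha(\mathbf p)$ be the minimum of $\mathbb L_\alpha(\mathbf l,\mathbf p)-\mathbb H(\mathbf w_\alpha)$ over integer length vectors. Find the worst-case redundancy
$$G_D(\alpha)=\sup_{\mathcal X,\mathbf p}R_\alpha(\mathbf p).$$

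The answer involves three functions:
$$A_D(\alpha)=\begin{cases}\alpha+d(\epsilon\|1/D),&\alpha\le1-1/D,\\ \alpha,&\alpha\ge1-1/D,\end{cases}$$
$$S_D(\alpha)=\max_{k=1,2,\dots}\Big\{\min\{1,(k+1)\epsilon\}-\alpha\log(1-D^{-k})\Big\}-h(\alpha),\qquad\alpha<1,$$
$$B_D(\alpha)=\alpha+\max_{0\le\eta\le\frac{D\epsilon-1}{D-1}}d\Big(\frac{D\epsilon\eta}{1+(D-1)\eta}\,\Big\|\,\eta\Big),\qquad\alpha\le1-1/D.$$
It is shown that $G_D\le A_D$ for all $D$ and $\alpha$. The following exact values are obtained.

| Range of $\alpha$ | Code alphabet | $G_D(\alpha)$ |
|---|---|---|
| $[0,\ 1/2]$ | every $D$ | $1+\alpha\log c-h(\alpha)$ |
| $(1/2,\ 1-6/D]$ | every $D$ (nonempty for $D\ge13$) | $S_D(\alpha)$ |
| $(1-6/D,\ 1-1/D)$ | sufficiently large $D$ | $\max\{S_D(\alpha),B_D(\alpha)\}$ |
| $[1-1/D,\ 1]$ | every $D$ | $\alpha$ |

The first and last rows solve the binary case completely. The threshold on $D$ in the third row is not made explicit.

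### B. Relations to Literature

An optimal integer code for a given source can be computed by running a length-limited algorithm [9]–[11] for each limit, but this does not bound its redundancy. The bounds in [7], [8] compare a code having a prescribed limit with the source entropy or with the Huffman code. For Problem 1, the best earlier result appears to be the bound $G_D\le1$ of [1].

The closest sharp result was conjectured by Ye and Yeung [4] and proved by Mohajer, Pakzad and Kakhbod [5]. It states that if some symbol has probability $a\le1/2$, then the binary Huffman redundancy is at most $1+a-h(a)$. The same function appears here, but Huffman bounds control only the first sum in (1). The second sum can be close to $\alpha$ while the first is close to $\mathbb H(\mathbf w_\alpha)$.

Several tools are borrowed. Stage 1 below is the generalized Shannon code of [12], [13], with the merged symbols moved as one item. The estimate in Lemma 2(c) is of Gallager's type [2]. Fixing one length and Shannon coding the rest is used in [4], [6], and decomposition at the root is used in [5].

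Section II describes the code construction. Section III gives the extremal sources and the matching upper bounds. Section IV gives examples, and Section V lists what remains open. Longer calculations are in the Appendix.

## II. Merged Weights and Shortening Rule

Let $\mathbf w$ be a positive probability vector. Let $\mathcal U$ be the set where it takes its minimum $w^*$, and $\mathcal V=\mathcal X\setminus\mathcal U$. Their total weights are $u$ and $v=1-u$. Let $z$ be the largest weight in $\mathcal V$, attained at $x_1$, with $z=0$ if $\mathcal V$ is empty.

Fix $\alpha\le u$ and put $\rho=1-\alpha/u$. Then $\rho\le\epsilon$ and $z\le v\le\epsilon$.

An integer length vector is *admissible* if it satisfies the Kraft inequality and $l(x)\ge\|\mathbf l\|_\infty-1$ on $\mathcal U$. Define
$$J=J_\alpha(\mathbf l)=\alpha\|\mathbf l\|_\infty+\rho\sum_{\mathcal U}w(x)l(x)+\sum_{\mathcal V}w(x)l(x)-\mathbb H(\mathbf w).$$
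The *ratio* of $x$ is $r(x)=w(x)D^{l(x)}$.

**Lemma 1.** Let $\mathbf l$ be admissible.

(a) If $\mathbf w=\mathbf w_\alpha$, then $\alpha\le u$ and $R_\alpha(\mathbf p)\le J_\alpha(\mathbf l)$.

(b) $J_\alpha(\mathbf l)\le J_{\alpha'}(\mathbf l)+\alpha-\alpha'$ for $\alpha'\le\alpha$.

(c) If all of $\mathcal U$ has length $\|\mathbf l\|_\infty$, then $J=\sum_xw(x)\log r(x)$.

*Proof.* In (a), $\epsilon p=w$ on $\mathcal V$, so $\sum_{\mathcal U}\epsilon p(x)=u-\alpha$. Hence $J+\mathbb H(\mathbf w)$ is the average pay-off over all permutations of the lengths within $\mathcal U$. For (b), $J$ is affine in $\alpha$. Its slope is $\|\mathbf l\|_\infty$ minus the mean length on $\mathcal U$, which is at most one. Part (c) is immediate. ∎

Convexity of $\log r$ as a function of $1/r$ gives
$$\log r\le\log t+c\,(1-t/r),\qquad t\le r\le Dt.\tag{2}$$

### A. An Algorithm for Shortening the Shannon Code

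Assume $|\mathcal X|\ge2$. To *shorten* a symbol is to reduce its length by one.

> **Algorithm 1.**
>
> *Stage 1.* The items are the symbols of $\mathcal V$ and the whole set $\mathcal U$. Start from $l=\lceil-\log w\rceil$ and repeatedly shorten an item of largest ratio. Stop when this would violate the Kraft inequality. Call that item *critical*, and denote its ratio by $Dt$.
>
> *Stage 2* is used only if $\mathcal U$ is critical. It takes a parameter $\Theta\ge\max\{1,D\rho t,Dz\}$. Shorten the symbols of $\mathcal V$ whose ratio exceeds $\Theta$, in order of decreasing ratio.
> - If a step would violate the Kraft inequality, stop. The stage is *blocked*.
> - Otherwise the stage is *completed*. Finish by shortening, once each, as many symbols of $\mathcal U$ as the Kraft inequality allows.

The choice $\Theta=D\epsilon$ is allowed whenever $\epsilon\ge1/D$. Let $L$ be the length of $\mathcal U$ after Stage 1, and let $K(\cdot)$ denote Kraft sums at that time. Put $s=|\mathcal U|D^{1-L}$.

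**Lemma 2.** After Stage 1 the following hold.

(a) $t<1$, all ratios lie in $[t,Dt]$, $\|\mathbf l\|_\infty=L$, and $J\le\log(Dt)$.

(b) If $\mathcal U$ is critical, then $l\le L-1$ on $\mathcal V$, $s=u/t$, and $s+K(\mathcal V)>1$.

(c) A critical symbol of $\mathcal V$ of length $j$ has weight $tD^{1-j}$. If $D\ge3$ and $j\ge2$, then $J\le\max\{1/2,\,1-\log2\}$. If $D=2$ and $j\ge3$, then $J<0.34$.

*Proof.* Initially the ratios lie in $[1,D)$. Dividing a largest ratio by $D$ keeps all ratios within a factor $D$ of each other. Since $w>w^*$ on $\mathcal V$, parts (a) and (b) follow.

In (c), the Kraft sum exceeds $1-(D-1)D^{-j}$. By (2),
$$J\le\psi(t)+tD^{1-j},\qquad \psi(t)=\log t+c(1-t).$$
The maximum of $\psi$ is $c-\log(ec\ln D)$. It is below $0.087$, $0.136$ and $0.169$ for $D=2,3,4$ respectively, which settles these cases.

Let $D\ge5$. If $t\le1/2$, use (a). Otherwise $\psi(t)\le\psi(1/2)$, because $c\ln D\ge2$. Hence $J\le c/2+1/D-\log2\le1-\log2$. ∎

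### B. Performance of the Second Stage

Put $a_0=(D-1)/(2D-1)$ and $A_0=\log(D(1-a_0))$. Define
$$f(a)=1+a\log c-h(a)=A_0+d(a\|a_0).$$
Then $A_D(\alpha)=f(\alpha)\ge\max\{\alpha,A_0\}$ for $\alpha\le1-1/D$.

The bounds in Lemma 2(c) are below $A_0$. Indeed, $A_0>1-\log2$ always, $A_0>0.41$ for $D=2$, and $A_0>0.53$ for $D=3$.

Let $\kappa=1/4$ for $D=2$ and $\kappa=1/D$ for $D\ge3$, and define
$$\Phi(\tau)=1-\frac{(D-1)\tau}{D-\tau}(1-\log\tau)+\kappa\tau.$$

**Lemma 3.** The function $\Phi$ decreases on $(0,1]$, and $\Phi(\tau)\le1-\tau$ for $\tau\le1-A_0$. Suppose Stage 2 is blocked at a symbol of ratio $D\tau$, and if $D=2$ suppose $\Theta\ge4z$. Then, with $\xi=s/D$, one has $v>\tau(1-\xi)$ and
$$J\le u\log(Dt)+v\log\tau+c\big(v-\tau(1-\xi)\big)+\kappa\tau\le\Phi(\tau).\tag{3}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Suppose Stage 2 is completed.

(a) There is $y\in[0,v]$ such that $\lambda=t(1-y/\Theta)/(1-y)$ lies in $[t,1]$ and
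$$J-\alpha\le E(y):=d(y\|y/\Theta)+(1-y)\log\lambda+2(\epsilon-y)(1-\lambda).\tag{4}$$

(b) Suppose $z>1/D$, and let $K_1=1-s-K(\mathcal V\setminus\{x_1\})$. Let $\max\{0,K_1\}\le q\le1/D$. Then there are $y,\beta\ge0$ with $z+y+\beta=\epsilon$, and $\lambda\in[t,1]$, such that
$$J-\alpha\le z\log(Dz)+y\log\Theta+(\alpha+\beta)\log\frac{\lambda(\alpha+\beta)}{1-q-y/\Theta}+2\beta(1-\lambda)+\frac{2\beta}{D(1-q-y/\Theta)}.\tag{5}$$

*Proof.* See Appendix B. ∎

With $\lambda$ held fixed, $E$ is convex on $[0,\epsilon]$. The next lemma bounds its value at zero. Put
$$\Delta=\epsilon-h(\epsilon)=\epsilon\log(D\epsilon)+\alpha\log\alpha,$$
so that $d(\epsilon\|1/D)=\Delta+\alpha\log c$.

**Lemma 5.** Let $T(\lambda)=\log\lambda+2\epsilon(1-\lambda)$ and $\lambda\in[1/2,1]$. Then $T(\lambda)\le d(\epsilon\|1/D)$. If $D\ge13$, then also $T(\lambda)\le\max\{0,\Delta\}$.

*Proof.* See Appendix C. ∎

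## III. Worst-Case Redundancy

### A. Lower Bounds

**Theorem 1.** For every $D\ge2$:

- $G_D(\alpha)\ge\alpha$ for all $\alpha$;
- $G_D(\alpha)\ge S_D(\alpha)\ge1-h(\alpha)$ for $\alpha<1$;
- $G_D(\alpha)\ge B_D(\alpha)>\alpha$ for $\alpha<1-1/D$.

*Proof.* *Nearly deterministic sources.* Fix $k\ge1$. For large $m$, take $N+1$ symbols, where $N=D^m-D^{m-k}+1$. Only finitely many length vectors matter, and $\mathbf w_\alpha$ is continuous in $\mathbf p$. Hence $R_\alpha$ extends continuously to $\mathbf p=(1,0,\dots,0)$, where
$$\mathbb H(\mathbf w_\alpha)=h(\alpha)+\alpha\log N.$$

Every code has maximum length at least $m$. If the maximum is $m$, the first symbol has Kraft weight at most $1-ND^{-m}<D^{-k}$. The pay-off is then at least $\alpha m+(k+1)\epsilon$. If the maximum exceeds $m$, the pay-off is at least $\alpha m+1$. Letting $m\to\infty$ gives the $k$th term of $S_D$. Taking $k$ large shows that $S_D\ge1-h$.

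*Two-valued sources.* Take $n=D^m+1$ symbols. Let $\lfloor\eta n\rfloor$ heavy symbols have probability $Dp_0$, and let the others have probability $p_0$. Every code has maximum length at least $m+1$. Summing a geometric series shows that, for every integer $l$,
$$p(x)(l-m)\ge cp_0\,(1-D^{m-l}).$$
Summing over $x$ and using the Kraft inequality, the average length is at least $m$. Thus $R_\alpha\ge\alpha+m-\mathbb H(\mathbf w_\alpha)$. With $\eta=0$ and $m\to\infty$ this gives $G_D\ge\alpha$.

The merged weight of the heavy symbols is at least $\epsilon$ times their probability. This lower bound tends to $D\epsilon\eta/(1+(D-1)\eta)$, which exceeds $\eta$ in the interior of the range defining $B_D$. Now $\log n-\mathbb H(\mathbf w_\alpha)$ is the relative entropy of $\mathbf w_\alpha$ with respect to the uniform vector. The data processing inequality therefore gives $G_D\ge B_D>\alpha$. ∎

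### B. An Upper Bound for Every Code Alphabet

**Theorem 2.** For every $D\ge2$ and $\alpha\in[0,1]$, $G_D(\alpha)\le A_D(\alpha)$. Equality holds for $\alpha\le1/2$ and for $\alpha\ge1-1/D$. Between these ranges, $A_D-G_D\le1/(D\ln D)$.

*Proof.* For $\alpha\le1/2$, $A_D$ is the term $k=1$ of $S_D$. For $\alpha\le1-1/D$,
$$A_D-(1-h)=\alpha\log c\le\frac1{D\ln D}.$$
So the last two claims follow from the first and Theorem 1.

It is now shown that every pair $(\mathbf w,\alpha)$ with $\alpha\le u$ has an admissible code with $J\le A_D(\alpha)$. For a one-symbol alphabet, length zero gives $J=0$. By Lemma 1(b), assume $\alpha\le1-1/D$. If $D=2$, assume also that $z\le\min\{\epsilon/2,1/3\}$. Appendix D treats the other binary cases, using induction on $|\mathcal X|$.

Run Stage 1. If $t\le1-a_0$, then $J\le A_0$. So let $t>1-a_0>1/2$.

*Case 1: a symbol of $\mathcal V$ of length $j$ is critical.* For $D=2$, the value $j=2$ is impossible, since the symbol would have weight $t/2>1/3$. Hence Lemma 2(c) covers $j\ge2$.

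If $j=1$, the symbol has weight $t$. Keep its length, and give every other symbol the length $\lceil\log(c(1-t)/w(x))\rceil$. The Kraft sum is at most $1/D+1/c=1$, and
$$J\le t\log(Dt)+(1-t)\log\big(Dc(1-t)\big)=f(1-t).$$
This is at most $f(\alpha)$, because $\alpha\le1-t<a_0$.

*Case 2: $\mathcal U$ is critical.* Run Stage 2 with $\Theta=D\epsilon$. If it is blocked, then $\tau>\epsilon$, and Lemma 3 gives
$$J\le\Phi(\min\{\epsilon,1-A_0\})\le\max\{\alpha,A_0\}.$$
If it is completed, then $J-\alpha\le\max\{E(0),E(\epsilon)\}$. Here $E(0)=T(\lambda)$ and $E(\epsilon)=d(\epsilon\|1/D)+\alpha\log\lambda$. By Lemma 5, both are at most $d(\epsilon\|1/D)$. ∎

### C. The Sawtooth Range

For $\alpha>1/2$, it can pay to lengthen the most probable codeword by several symbols in order to reduce the maximum length by one. This produces the terms of $S_D$.

**Theorem 3.** If $1/2<\alpha\le1-6/D$, then $G_D(\alpha)=S_D(\alpha)$.

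*Proof.* Here $D\ge13$ and $6/D\le\epsilon<1/2$. Also $S_D\ge1-h(\alpha)=\alpha+\Delta\ge1-\log2$. A critical symbol of $\mathcal V$ of length one would give $t\le\epsilon<1/2$. By Lemma 2, it may therefore be assumed that $t>1/2$ and that $\mathcal U$ is critical.

Since $\alpha\ln\alpha\ge-\epsilon$,
$$\Delta\ge\epsilon\log(6/e)\ge0.79\,\epsilon/\ln D.$$
Thus $T(\lambda)\le\Delta$ by Lemma 5.

Stage 2 will be run with $\Theta\ge D\epsilon/2$, so a blocked stage gives $J\le\Phi(\epsilon/2)$. Use the bounds $(D-1)/(D-\tau)\ge1-1/D$ and $h(\epsilon)\ln D\le\epsilon\ln(e/\epsilon)-\epsilon^2/2$. They reduce the inequality $\Phi(\epsilon/2)\le1-h(\epsilon)$ to
$$\ln(2D\epsilon)-2+\epsilon\ge\tfrac1D\ln(2D^2/\epsilon).$$
This holds because $\epsilon\ge6/D$ and $0.48D+6\ge\ln(D^3/3)$. Hence only completed stages need be considered.

*Case 1: $z\le\epsilon/2$ and $\rho\le\epsilon/2$.* Take $\Theta=D\epsilon/2$. Then $E(0)\le\Delta$, and
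$$E(\epsilon)\le d(\epsilon\|2/D)=\Delta-\epsilon\log2-\alpha\log(1-2/D)\le\Delta.$$
The last step uses $-\alpha\ln(1-2/D)\le2/D\le\epsilon/3$.

*Case 2: $\rho>\epsilon/2$.* Since $\rho=(\epsilon-v)/(1-v)$, one has $v<2\epsilon/3$. Take $\Theta=D\epsilon$, so that $E(\epsilon)=\Delta+\alpha\log(c\lambda)$. If $\lambda\le1/c$, both endpoint values of $E$ are at most $\Delta$. Otherwise
$$E(0)\le\frac{2\epsilon}D\le\Delta-\frac{0.39\,\epsilon}{\ln D},\qquad E(\epsilon)\le\Delta+\frac{\epsilon}{6\ln D}.$$
Convexity and $y<2\epsilon/3$ give $E(y)\le\Delta$.

*Case 3: $z>\epsilon/2$.* Then $z>1/D$, so $l(x_1)=1$ and $K_1<1/D$. If $K_1>0$, define $k\ge1$ by $D^{-k-1}\le K_1<D^{-k}$. Otherwise take any $k$ with $(k+1)\epsilon\ge1$. Put $q=D^{-k}$. Two codes are compared.

The first code is used only when $K_1>0$. Starting from Stage 1, shorten all of $\mathcal U$ and give $x_1$ length $k+1$. The Kraft inequality holds. Also $k+1\le L-1$, because $K_1$ is a positive multiple of $D^{1-L}$.

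In this code the symbols other than $x_1$ have Kraft sum $1-K_1$ and ratios at least $t$. Hence $t\le(1-z)/(1-q)$, and
$$J\le z\log(zD^{k+1})+(1-z)\log t+(v-z)\le d(z\|q)+v\le d(\epsilon\|q)+\epsilon.\tag{6}$$
The last expression equals $(k+1)\epsilon-\alpha\log(1-q)-h(\alpha)$.

The second code is produced by Stage 2 with $\Theta=D\epsilon$. Since $y\le\epsilon/2$, the last term of (5) is at most $2\beta/(D-3/2)$. After this replacement, and with $\lambda$ fixed, the right side of (5) is convex in $(z,y,\beta)$. This point lies in the triangle with vertices
$$(\epsilon,0,0),\qquad(\epsilon/2,\epsilon/2,0),\qquad(\epsilon/2,0,\epsilon/2).$$
At these vertices the right side is at most $-\alpha\log(1-q)$ plus, respectively,
$$\Delta,\qquad\Delta-\frac\epsilon2\log2+\alpha\log\Big(1+\frac1{2D-3}\Big),\qquad\frac{\Delta+T(\lambda)}2-\frac\epsilon2\Big(\log\frac2c-\frac2{D-3/2}\Big).\tag{7}$$
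The third bound uses $(1-\epsilon/2)\log(1-\epsilon/2)\le\frac12\alpha\log\alpha$.

All three quantities in (7) are at most $\Delta$. For the second, $\alpha/(2D-3)\le\epsilon/12$. For the third, $\ln c+2\ln D/(D-3/2)<\ln2$ when $D\ge13$. Thus the second code has
$$J\le1-\alpha\log(1-q)-h(\alpha).$$
The better of the available codes has $J$ at most the $k$th term of $S_D$. ∎

### D. Large Code Alphabets

**Theorem 4.** There is $D_0$ such that $G_D(\alpha)=\max\{S_D(\alpha),B_D(\alpha)\}$ for all $D\ge D_0$ and all $\alpha\le1-1/D$.

*Proof.* By Theorems 1–3, only the upper bound for $1<D\epsilon<6$ remains. Suppose that, along a sequence $D\to\infty$, there are pairs $(\mathbf w,\alpha)$ for which every admissible code has $J>\max\{S_D,B_D\}$. Pass to subsequences whenever a bounded quantity is to converge, and let $D\epsilon\to a\in[1,6]$.

Put $g(\theta)=\ln\theta-1+1/\theta$. For $y=O(1/D)$ and bounded $\Theta\ge1$,
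$$(D\ln D)\,d(y\|y/\Theta)=Dy\,g(\Theta)+o(1).$$
Also $(D\ln D)\Delta\to a\ln(a/e)$. Hence every sequence of admissible codes satisfies
$$\liminf\,(D\ln D)(J-\alpha)\ge\max\{a\ln(a/e),\,b(a)\},\qquad b(a)=\max_{1\le\theta\le a}(a-\theta)g(\theta)\ge0.\tag{8}$$

As in Theorem 3, $t>1/2$ and $\mathcal U$ is critical. Since $\epsilon\ln D\to0$, the terms containing $\lambda$ in (4) and (5) have nonpositive sum, and $T(\lambda)\le0$.

*Case 1: $z>1/D$.* Let $Dz\to\zeta\in[1,a]$. If $K_1\ge D^{-2}$, then (6) with $k=1$ gives $J=O(1/D)<\alpha$. So $K_1<D^{-2}$.

Stage 2 with $\Theta=D\epsilon$ is completed, since otherwise $J\le\Phi(\epsilon)\le\alpha$. By (5) with $q=D^{-2}$, the left side of (8) is at most
$$\zeta\ln(\zeta/e)+(a-\zeta)g(a).$$
This is convex in $\zeta$. It equals $a\ln(a/e)-g(a)$ at $\zeta=1$ and $a\ln(a/e)$ at $\zeta=a$. Therefore (8) forces $a\ge e$ and $\zeta=a$.

Eventually $z>\epsilon/2$, so the derivations of (6) and (7) apply. The three quantities in (7) are again at most $\Delta$. For the second, this follows from $a\ln2>1$. For the third, it follows from $T(\lambda)\le0$ and $\Delta\ge-o(\epsilon/\ln D)$. Thus some code has $J\le S_D$, a contradiction.

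*Case 2: $z\le1/D$.* Take $\Theta=\max\{1,D\rho t\}$.

Suppose Stage 2 is completed. Then $J-\alpha\le d(y\|\eta)$, where $\eta=y/\Theta$. This is zero if $\Theta=1$. Otherwise $\lambda\le1$ and $\rho(1-y)\le\epsilon-y$ give $\Theta(1-\eta)\le D(\epsilon-y)$. Hence
$$1<\Theta\le\frac{D\epsilon}{1+(D-1)\eta},$$
and $J\le B_D$, a contradiction.

So Stage 2 is blocked, at a ratio $D\tau$. Lemma 3 gives $\tau\le v(1+o(1))$ and $J\le u-\tau+o(1/D)$. Since $J>\alpha$, it follows that $\tau\le\epsilon-v+o(1/D)$. If $D\tau\to\theta$ and $Dv\to V$, then
$$1\le\theta\le V\le a-\theta.$$

Run Stage 2 afresh with $\Theta=D\tau$. It is now completed, so the left side of (8) is at most $(a-\theta)g(\theta)$. If $\theta=1$, this is zero, whereas $b(a)>0$ because $a\ge2$. Otherwise $1<\theta\le a/2\le3$, and the derivative of $(a-\theta)g(\theta)$ is at least
$$\theta g'(\theta)-g(\theta)=2(1-1/\theta)-\ln\theta>0.$$
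In both cases $(a-\theta)g(\theta)<b(a)$, contradicting (8). ∎

## IV. Illustrative Examples

### A. Binary Codes

On uniform sources with $2^m+1$ symbols, the loss of the rounded lengths $\lceil-\log w_\alpha\rceil$ tends to one bit for every $\alpha$. By Theorem 2, the best integer code loses at most $1/2$ bit at $\alpha=1/2$ on any source. At $\alpha=1/3$ it loses at most $\log_2(4/3)\approx0.415$ bit. Neither constant can be reduced.

### B. The Teeth

Let $k+1<D/6$ and $\alpha=k/(k+1)$. Since $\log c<\epsilon$, the $k$th term of $S_D$ is the unique largest term near this point. Its left derivative is $\log k-\log(1-D^{-k})>0$. Its right derivative is smaller by $k+1$, and is negative. Hence $G_D$ has a strict local maximum at each such point.

### C. A Small Code Alphabet

Theorem 4 needs some restriction on $D$. Let $D=4$ and $\alpha=0.54$. The uniform source on five symbols has optimal lengths $(1,1,1,2,2)$, so
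$$R_\alpha=1.724-\log_45>0.563.$$
Direct evaluation gives $S_4(0.54)<0.535$. The bound $d(y\|\eta)\ln D\le(y-\eta)^2/(\eta(1-\eta))$ gives
$$B_4(0.54)\le0.54+\max_{0\le\eta\le0.28}\frac{\eta(0.84-3\eta)^2}{\ln4}<0.562.$$

## V. Conclusion and Future Directions

The unit bound of [1] has been replaced by the exact worst-case redundancy for binary codes and for all sufficiently large code alphabets. For the other alphabets, the exact value is known outside the interval $\max\{1/2,1-6/D\}<\alpha<1-1/D$, and to within $1/(D\ln D)$ inside it. Closing that interval is open. Section IV-C shows that a further family of sources enters there.

## Appendix: Proofs

### A. Proof of Lemma 3

At the block, $1/D<\tau\le t$ and all ratios in $\mathcal V$ lie in $[\tau,D\tau]$. The blocking symbol has length $j\ge2$, and $j\ge3$ if $D=2$. Shortening it would add $\delta=(D-1)D^{-j}$ to the Kraft sum, where $c\delta\le\kappa$. It would also leave all ratios in $\mathcal V$ at least $\tau$. So the current Kraft sum $K'$ of $\mathcal V$ satisfies
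$$1-\xi<K'+\delta\le v/\tau.$$
Applying (2) on $[\tau,D\tau]$ gives the first inequality in (3).

Hold $t$ and $\tau$ fixed, and put $v=1-u$ and $\xi=u/(Dt)$. The middle expression of (3) is affine in $u$, with slope
$$\log(t/\tau)-\frac{1-\tau/t}{D-1}\ge0.$$
Increase $u$ until $v=\tau(1-\xi)$. This happens before $u=1$, since $Dt>1$.

On the line $v=\tau(1-\xi)$ the expression equals $d(u\|\xi)+\kappa\tau$. The divergence is convex along this line and vanishes at $u=\xi=1$, so it is nonincreasing in $\xi$. Since $\xi\ge u/D$, it is largest where $u=D\xi$. There $v=(D-1)\tau/(D-\tau)$, and the expression equals $\Phi(\tau)$.

Next, $(D-1)(1-\log\tau)\ge D-\tau$ on $(0,1]$. Therefore
$$\kappa-\Phi'(\tau)=\frac{D-1}{D-\tau}\Big(\frac{D(1-\log\tau)}{D-\tau}-\frac1{\ln D}\Big)\ge1-\frac1{c\ln D}>\kappa,$$
and $\Phi$ decreases.

Finally, $\Phi(\tau)-(1-\tau)$ has the sign of
$$1-\tau+(D-1)\log\tau+\kappa(D-\tau),$$
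which increases on $(0,1]$. At $\tau=1-A_0=\log(2-1/D)$, it is below $-0.004$ for $D=2$ and below $-0.01$ for $D=3$. For $D\ge4$ one has $1-A_0<1/2$, and the value at $1/2$ is below $3/2-(D-1)\log2\le0$. ∎

### B. Proof of Lemma 4

All lengths and ratios in this proof refer to Stage 1. Let $\mathcal P\subset\mathcal V$ be the set shortened in Stage 2. By Lemma 2(b), the numbers
$$n_0=(s+K(\mathcal V)-1)D^{L-1}\ge1,\qquad n_1=K(\mathcal P)D^{L-1}$$
are integers. If all of $\mathcal U$ were shortened, the Kraft sum would exceed one by $(n_0+(D-1)n_1)D^{1-L}$. Each symbol left at length $L$ saves $D^{1-L}/c$. The number left is therefore
$$M=\lceil cn_0\rceil+Dn_1\le2n_0+Dn_1.$$
Since $w^*D^{L-1}=t$,
$$J-\alpha=u\log t+\rho w^*M+\sum_{\mathcal V}w\log r-\sum_{\mathcal P}w.$$
Define
$$\phi(r)=\log r+\frac{2\rho t}r,\qquad\phi_1(r)=\log\frac rD+\frac{(D+2)\rho t}r.$$
Both are convex functions of $1/r$, and
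$$J-\alpha\le u\phi(t)+\sum_{\mathcal V\setminus\mathcal P}w\,\phi(r)+\sum_{\mathcal P}w\,\phi_1(r)-2\rho t.\tag{9}$$

For $\Theta\le r\le Dt$ one has $\phi_1(r)\le\phi(\Theta)$. By convexity it suffices to check the endpoints.

- At $r=\Theta$, the inequality is $D\rho t\le\Theta$.
- At $r=Dt$, it reads $\rho(1+2/D-2/\theta)\le\log\theta$, where $\theta=\Theta/t\in[1,D]$. Since $\rho\le\theta/D$, the left side, if positive, is at most $((D+2)\theta-2D)/D^2$. This affine function is at most $\log\theta$ at $\theta=1$ and at $\theta=D$, hence also in between.

Now split each weight between the two ratios $t$ and $\Theta$. For $x\in\mathcal V$, define $\pi(x)\in[0,1]$ by
$$\frac1{\min\{r(x),\Theta\}}=\frac{1-\pi(x)}t+\frac{\pi(x)}\Theta.\tag{10}$$
The term of $x$ in (9) is at most $w[(1-\pi)\phi(t)+\pi\phi(\Theta)]$. Its Kraft weight is at most $w[(1-\pi)/t+\pi/\Theta]$.

For (a), let $y=\sum_{\mathcal V}\pi w$ and $\hat u=1-y$. Then $\hat u/t+y/\Theta\ge s+K(\mathcal V)>1$, so $\lambda\le1$. Also $\lambda\ge t$, since $\Theta\ge1$. Inequality (9) becomes
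$$J-\alpha\le y\log\Theta+\hat u\log t+2\rho\hat u(1-\lambda).$$
Since $\hat u\ge u$, one has $\rho\hat u\le\hat u-\alpha$. Substituting $t=\lambda\hat u/(1-y/\Theta)$ gives (4).

For (b), the symbol $x_1$ has length one and is not in $\mathcal P$. Leave its term $z\log(Dz)+2\rho t/D$ unsplit, and put
$$y=\sum_{\mathcal V\setminus\{x_1\}}\pi w,\qquad\hat u=1-z-y=\alpha+\beta,\qquad\lambda=\frac{t(1-q-y/\Theta)}{\hat u}.$$
Then $\hat u/t+y/\Theta\ge1-K_1\ge1-q$ gives $\lambda\le1$, and $q\le z$ gives $\lambda\ge t$. Inequality (9) becomes
$$J-\alpha\le z\log(Dz)+y\log\Theta+\hat u\log t+2\rho\hat u(1-\lambda)+2\rho t(1/D-q).$$
Substituting for $t$ and using $\rho\hat u\le\beta$ gives (5). ∎

### C. Proof of Lemma 5

Put $\nu=2(1-\lambda)\in[0,1]$, so that $T=\nu\epsilon-\log\big(1+\frac{\nu}{2-\nu}\big)$. For $m>0$, the log-sum inequality gives
$$\epsilon\log(D\epsilon)+\alpha\log(\alpha/m)\ge\nu\epsilon-\log(m+D^{\nu-1}).\tag{11}$$

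With $m=1-1/D$, the first claim follows from $D^{\nu-1}\le1/D+\nu/(2-\nu)$. This is clear for $\nu=1$. For $\nu<1$, two applications of the weighted arithmetic-geometric mean inequality give
$$\frac1D+\frac\nu{2-\nu}\ge\frac{D^{\nu-1}}{(1-\nu)^{1-\nu}(2-\nu)^\nu}\ge\frac{D^{\nu-1}}{(1-\nu)^2+\nu(2-\nu)}=D^{\nu-1}.$$

Now let $D\ge13$ and $m=1$. The inequality $D^{\nu-1}\le\nu/(2-\nu)$ holds at $\nu=1/2$ and $\nu=1$. It holds in between because $\ln(\nu/(2-\nu))$ is concave. So $T\le\Delta$ for $\nu\ge1/2$. For $\nu\le1/2$,
$$T\le\nu\Big(\epsilon-\frac1{2\ln D}\Big)\le\max\Big\{0,\ \frac\epsilon2-\frac1{4\ln D}\Big\}.$$
The second entry is at most $\Delta$, by (11) at $\nu=1/2$ and $\ln(1+D^{-1/2})<1/4$. ∎

### D. The Remaining Binary Cases of Theorem 2

Let $D=2$, $\alpha\le1/2$ and $z>\min\{\epsilon/2,1/3\}$. Then either $z\ge\max\{\alpha,1/3\}$, or $\epsilon/2<z<\alpha$.

*Case 1: $z\ge\max\{\alpha,1/3\}$.* Give $x_1$ length one. In the other subtree, apply the induction hypothesis to the remaining normalized weights, with $\alpha'=\alpha/(1-z)$. The resulting code is admissible, and
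$$J\le1-h(z)+(1-z)A_2(\alpha').$$
If $\alpha'\ge1/2$, this equals $1+\alpha-h(z)$. It is at most $f(\alpha)$, because $\alpha\le z\le1-\alpha$.

Otherwise $1/3\le z<1-2\alpha$, so $\alpha<1/3$, and the bound equals
$$f(\alpha)+1-z-\epsilon h(z/\epsilon).$$
By concavity it suffices to check $\epsilon h(z/\epsilon)\ge1-z$ at the two endpoints. At $z=1/3$, the left side increases with $\epsilon$ and equals $2/3$ at $\epsilon=2/3$. At $z=1-2\alpha$, it equals $\epsilon h(\alpha/\epsilon)$, which is at least $2\alpha$ since $\alpha/\epsilon\le1/2$.

*Case 2: $\epsilon/2<z<\alpha$.* Put $\mathcal V'=\mathcal V\setminus\{x_1\}$, $v'=v-z<\epsilon/2$ and $\Theta=2\epsilon$.

Data processing, applied to $(\alpha,\epsilon/2,\epsilon/2)$ and the uniform vector, gives $d(\epsilon/2\|1/3)\le d(\alpha\|1/3)$. By convexity of $f$, it follows that $f(z)\le f(\alpha)$.

The Shannon length of $x_1$ is two. Run Stage 1 on the other items, with this length frozen. Their ratios end in $[t,2t]$ with $t<1$, and their lengths are at most $L$. Since $u>z>w^*$, the set $\mathcal U$ has at least two symbols, so $L\ge2$.

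If $t\le1-z$, then $J\le z\log(4z)+(1-z)\log(2(1-z))=f(z)$. So let $t>1-z>\epsilon$.

Suppose a symbol of $\mathcal V'$ is critical. Its weight is below $t/2$, so its length is at least three. The unfrozen items then have Kraft sum above $5/8$. With $\theta=t/(1-z)$, (2) gives
$$J\le z\log(4z)+(1-z)\big[\log(1-z)+\log\theta+2-5\theta/4\big]\le f(z),$$
because $\log\theta+2-5\theta/4<0.77$ for all $\theta>0$.

Suppose $\mathcal U$ is critical. Then $s=u/t<u/(1-z)$, $s+K(\mathcal V')>3/4$, and $l\le L-1$ on $\mathcal V'$. Give $x_1$ length one and keep $\mathcal U$ at length $L$. This leaves a Kraft budget of $(1-s)/2$ for $\mathcal V'$. It suffices to code $\mathcal V'$ within this budget, with lengths at most $L$, so that
$$J\le\big[1-z+z\log(z/\epsilon)\big]+d(Y\|Y/\Theta)\quad\text{for some }Y\in[0,\epsilon].\tag{12}$$
Indeed, the bracket is convex in $z$ and equals $\alpha$ at $z=\epsilon/2$ and at $z=\epsilon$. The divergence is at most $d(\epsilon\|1/2)$ by convexity. Put $s_0=1-v/\Theta$, and note that $1-s_0\ge v'/\epsilon$.

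If $s\ge s_0$, use the lengths $\big\lceil\log\frac{2v'}{(1-s)w(x)}\big\rceil$ on $\mathcal V'$. They fit the budget. They are at most $L$, since $v'/(1-s)\le t$. Then
$$J\le z\log(2z)+u\log\frac{2u}s+v'\log\frac{4v'}{1-s}.$$
The right side decreases in $s$ for $s\le u/(1-z)$. Replacing $s$ by $s_0$, and using $4v'/(1-s_0)\le2\Theta$, gives (12) with $Y=v$.

If $s<s_0$, lengthen by one each symbol of $\mathcal V'$ whose ratio is at most $\Theta$. The lengths remain at most $L$. Since $2t>\Theta$, all ratios in $\mathcal V'$ now exceed $\Theta$. Their Kraft sum is thus at most $v'/\Theta\le(1-s)/2$.

Each new ratio is at most $2\min\{r,\Theta\}$, where $r$ is the old ratio. Split $\mathcal V'$ as in (10), and put $y=\sum_{\mathcal V'}\pi w$ and $Y=z+y$. Then
$$J\le z\log(2z)+(1-z)+y\log\Theta+(1-Y)\log t,$$
and
$$\frac{1-Y}t+\frac y\Theta\ge s+K(\mathcal V')>\frac34>1-\frac z\Theta.$$
Hence $t<(1-Y)/(1-Y/\Theta)$, which gives (12). ∎

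## References

[1] T. Charalambous, C. D. Charalambous, and F. Rezaei, "Optimal merging algorithms for lossless codes with generalized criteria," arXiv:1112.1715, 2011.

[2] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] D. Manstetten, "Tight bounds on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[4] C. Ye and R. W. Yeung, "A simple upper bound on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] S. Mohajer, P. Pakzad, and A. Kakhbod, "Tight bounds on the redundancy of Huffman codes," arXiv:cs/0508039.

[6] M. B. Baer, "Redundancy-related bounds for generalized Huffman codes," arXiv:cs/0702059.

[7] R. M. Capocelli and A. De Santis, "On the redundancy of optimal codes with limited word length," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[8] R. L. Milidiú and E. S. Laber, "Bounding the inefficiency of length-restricted prefix codes," *Algorithmica*, vol. 31, 2001.

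[9] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, 1990.

[10] M. Golin and Y. Zhang, "A dynamic programming approach to length-limited Huffman coding," arXiv:0806.4899.

[11] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs," arXiv:2611.37194, 2026.

[12] A. C. Blumer and R. J. McEliece, "The Rényi redundancy of generalized Huffman codes," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[13] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
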